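# 'Less Than One'-Shot Learning of Prescribed Classes: The Exact Number of Prototypes

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft labels allow a nearest-neighbor classifier to store fewer examples than there are classes. Sucholutsky and Schonlau showed that two soft-label prototypes can produce any number of classes along a segment. We determine how many prototypes are needed when the classes are prescribed and may occupy any dimension. If they lie in an $m$-dimensional affine subspace of $\mathbb R^d$ and have polynomial discriminants of degree $D$, then $\binom{m+D}{m}$ prototypes suffice for any number of classes, and no smaller number does. The only exception occurs when $m=d$ is odd and $3\le d\le D+1$, where the requirement grows at least linearly with the number of classes. The conjectured bound of $m+1$ prototypes therefore holds, and is sharp, for linear discriminants. We show that it fails for convex classes whenever $m\ge2$. For $m\ge4$, the worst case for $N$ convex classes is $\Theta(N^2)$ prototypes, with soft or hard labels.

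## Introduction

An instance-based classifier pays in memory and time for every example it keeps. With hard labels, it must keep at least one example of each class. 'Less than one'-shot (LO-shot) learning removes this restriction by letting an example carry information about several classes. Sucholutsky and Schonlau (2020a) introduced the setting together with a distance-weighted soft-label classifier, SLaPkNN. Their main theorem states that two prototypes can separate any finite number of classes.

The classes in that theorem are consecutive pieces of a segment. Data do not usually arrive in this form: think of countries on a map rather than stations on a railway line. Sucholutsky et al. (2021) conjectured that, under distributional assumptions they left unspecified, $m+1$ prototypes suffice for classes on an $m$-dimensional manifold.

In this paper, we find the exact number of prototypes in terms of the dimension $m$ of the affine subspace containing the data and the degree $D$ of their discriminant functions. Apart from an explicit list of exceptions, it is $\binom{m+D}{m}$. The two-prototype theorem is the case $m=D=1$, and the conjectured value is the case $D=1$. The upper bound uses probabilistic labels. The lower bound allows arbitrary labels, positions, and numbers of neighbors.

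The same method shows where LO-shot learning is impossible. Any two disjoint compact convex classes can be split by a hyperplane, yet $N$ of them can require $\Omega(N^{3/2})$ prototypes in three dimensions and $\Omega(N^2)$ in four. In a case study, we also find the requirement for nested circles and spheres.

The next section reviews earlier work. The section after it builds up to the main theorem and then treats convex classes and spheres. We close with the questions that remain open.

## Related Work

Sucholutsky et al. (2021) turned the two-prototype theorem into an algorithm that covers class centroids by lines and optimizes two labels per line. Singh, Shutova, and Yannakoudakis (2022) applied this approach to language tasks. Sucholutsky and Schonlau (2020b) studied hard-label prototypes for concentric circles. Other work on hard labels bounds the VC dimension (Gunn and Kuncheva 2019) or the number of prototypes needed for Boolean functions (Hajnal, Liu, and Turán 2020; Anthony 2026). We know of no earlier resolution of the conjecture, and no comparable lower bounds for SLaPkNN.

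Our constructions adapt several known ideas. Radial kernels approach polynomials in the flat limit (Driscoll and Fornberg 2002), and we obtain a similar limit by moving prototypes far away. Disjoint balls are separated by their power diagram (Aurenhammer 1987). Our use of prototype pairs to vote on hyperplanes is close in spirit to the circuit simulations of DiCicco, Podolskii, and Reichman (2024).

Our lower bounds pass to lowest-order terms, as in de Boor and Ron (1990), and use Fischer's inner product (see Shapiro 1989). The obstruction for three convex classes is related to Minsky and Papert's (1969) argument about intersections of halfspaces. Pinwheels and interlocking rods are familiar hard instances for space partitions (see Paterson and Yao 1992 for the latter). The step that connects these tools to prototype counts is Lemma 5.

## 'Less Than One'-Shot Learning of Prescribed Classes

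We give the constructions first and the lower bounds second. Proofs are collected in the appendix.

### Definitions

**Definition 1** A **soft-label prototype** is a pair $(X_i,Y_i)\in\mathbb R^d\times\mathbb R^N$. Its label $Y_i$ is **probabilistic** if it is a probability vector and **hard** if it is a standard basis vector. Given $M$ prototypes and $k\le M$, **SLaPkNN** predicts the class with the largest score
$$S_j(x)=\sum_{i\in I_k(x)}\frac{Y_{i,j}}{|x-X_i|}.$$
Here $I_k(x)$ indexes the $k$ prototypes nearest to $x$ in Euclidean distance, with ties broken by index.

**Definition 2** A **dataset** is a list of disjoint nonempty compact classes $C_1,\dots,C_N\subset\mathbb R^d$. Prototypes **separate** it if, for some $k$, we have $S_j>S_l$ on $C_j$ for all $j\ne l$.

Scores are undefined at the prototypes themselves. Our constructions keep prototypes off the classes, and our lower bounds impose no condition at such points. An **$m$-flat** is an affine subspace of dimension $m$, where $1\le m\le d$. We identify it with $\mathbb R^m\times\{0\}$.

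**Definition 3** A dataset in an $m$-flat has **degree at most $D$** if there are polynomials $p_1,\dots,p_N$ on the flat, of degree at most $D$, with $p_j>p_l$ on $C_j$ for all $j\neq l$. We call them **discriminants**. The triple $(d,m,D)$ is **exceptional** if $m=d$, $d$ is odd, and $3\le d\le D+1$.

For example, disjoint balls have degree at most 1 and disjoint solid ellipsoids have degree at most 2, however many there are.

**Lemma 1** *Any labels can be replaced by probabilistic labels without changing a prediction.*

We therefore write labels as unrestricted real vectors.

### Linear Discriminants

**Theorem 2 (Learning Linear Discriminants From $m+1$ Samples)** *Let $p_j(x)=\langle v_j,x\rangle+b_j$, where $v_1,\dots,v_N$ lie in an $m$-dimensional subspace of $\mathbb R^d$. Let $w_0,\dots,w_m$ be unit vectors forming a regular simplex in that subspace, and set*
$$X_i=Rw_i,\qquad Y_{i,j}=b_j+mR\langle v_j,w_i\rangle .$$
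*With $k=m+1$, we have $RS_j/(m+1)\to p_j$ as $R\to\infty$, uniformly on bounded subsets of $\mathbb R^d$.*

This gives the conjectured bound under two natural assumptions. Only the centers of the classes need to lie in the flat.

**Corollary 3** *For every $N$, $m+1$ prototypes can*

*(a) separate any $N$ disjoint closed balls whose centers lie in an $m$-flat;*

*(b) come arbitrarily close to the Bayes error for any $N$ Gaussian classes with a common nonsingular covariance and distinct means in an $m$-flat.*

### Polynomial Discriminants

Distant prototypes also give access to higher-order terms.

**Theorem 4** *Suppose $(d,m,D)$ is not exceptional, and let $B=\binom{m+D}{m}$. There are points $w_1,\dots,w_B\in\mathbb R^d\setminus\{0\}$ and numbers $a_{\alpha,i}$, depending only on $(d,m,D)$, with the following property. Given polynomials $p_j(x)=\sum_{|\alpha|\le D}p_{j,\alpha}x^\alpha$ on $\mathbb R^m$, set*
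$$X_i=Rw_i,\qquad Y_{i,j}=\sum_{|\alpha|\le D}R^{|\alpha|+1}a_{\alpha,i}\,p_{j,\alpha}.$$
*With $k=B$, we have $S_j\to p_j$ as $R\to\infty$, uniformly on bounded subsets of $\mathbb R^m$.*

One might hope to save prototypes by placing them among the data, or by choosing $k<M$ so that scores jump across bisectors. To rule this out, we place tiny copies of a difficult configuration at many sites. The prototype positions have too few degrees of freedom to adapt to all of them.

**Definition 4** A **pattern** is a finite family $(G_j)_{j\in J}$ of at least two nonempty subsets of $\mathbb R^m$. Polynomials $(p_j)_{j\in J}$ **weakly separate** it if they are not all equal and $p_j\ge p_l$ on $G_j$ for all $j,l\in J$.

A family of datasets $(C_1(t),\dots,C_N(t))$, $0<t<t_0$, is **semialgebraic** if each set $\{(t,x):x\in C_j(t)\}$ is. It **shows** the pattern at $z$ if $J\subseteq\{1,\dots,N\}$ and, for each $j\in J$ and $u\in G_j$, we have $z+tu\in C_j(t)$ for all sufficiently small $t$.

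**Lemma 5 (Localization)** *Suppose every member of a semialgebraic family of datasets in $\mathbb R^m\subseteq\mathbb R^d$ can be separated by at most $M$ prototypes. Let $T>(m+1)M$, and let $z_1,\dots,z_T\in\mathbb R^m$ be sites whose $mT$ coordinates are algebraically independent over $\mathbb Q$. Then there are a site $z$ and a real vector space $W$ of polynomials on $\mathbb R^m$ such that:*

*(i) every pattern shown at $z$ is weakly separated by members of $W$;*

*(ii) for any nonzero homogeneous polynomials $L_0,\dots,L_M$ with rational coefficients, there are reals $\beta_r$, not all zero, such that $\sum_r\beta_rL_r(\partial)$ annihilates $W$;*

*(iii) every member of $W$ has degree less than $M$;*

*(iv) if $m=d\ge3$ is odd, then $\Delta^{(d-1)/2}$ annihilates $W$, where $\Delta$ is the Laplacian.*

With fewer than $\binom{m+D}{m}$ prototypes, part (ii) forces the local scores to satisfy a differential equation of order at most $D$. We construct a dataset of degree at most $D$ that is incompatible with every such equation, which gives our main result.

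**Theorem 6 (Main Theorem)** *Let $1\le m\le d$ and $D\ge1$. Consider datasets of degree at most $D$ in an $m$-flat of $\mathbb R^d$.*

*(a) If $(d,m,D)$ is not exceptional, SLaPkNN can separate every such dataset, with any number of classes, using*
$$\binom{m+D}{m}$$
*probabilistic prototypes. For every $N\ge N_0(m,D)$, some such dataset with $N$ finite classes cannot be separated by fewer prototypes, whatever their positions, their labels, and $k$.*

*(b) If $(d,m,D)$ is exceptional, then for every $N\ge 2$ some such dataset with $N$ finite classes requires at least $\lfloor N/2\rfloor/(d+1)$ prototypes.*

Quadratic discriminants, for instance, require exactly 6 prototypes in $\mathbb R^2$ and 15 in $\mathbb R^4$ in the worst case. In $\mathbb R^3$, where inverse distance is harmonic, no fixed number is enough. Ten suffice for the same data once prototypes may use a fourth coordinate.

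### Other Results

Convexity of the classes is another natural assumption under which to read the conjecture. It is sufficient only on a line.

**Theorem 7 (Convex Classes)** *Let $N\ge4$. Let $P$ be the least number such that every dataset of $N$ convex classes in an $m$-flat of $\mathbb R^d$ can be separated by at most $P$ prototypes. Then:*

| Dimension | Lower bound on $P$ | Upper bound on $P$ |
|---|---|---|
| $m=1$ | $2$ | $2$ |
| $m=2$ | $\sqrt{N/7}$ | $12N-18$ |
| $m=3$ | $\frac14\lfloor\sqrt{N/3}\rfloor^3$ | $N(N-1)$ |
| $m\ge4$ | $\frac15\lfloor N/4\rfloor^2$ | $N(N-1)$ |

*The upper bound $N(N-1)$ holds with hard labels.*

For $m\ge3$, convex classes can thus require more prototypes than there are classes. For $m\ge4$, soft labels improve the worst case by at most a constant factor.

### Case Study: Prototypes for Circles and Spheres

Sucholutsky and Schonlau (2020a) separated six concentric circles with five prototypes. Two are enough for any number of concentric circles, and four are enough for any arrangement of disjoint circles.

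**Theorem 8** *Suppose the classes are $N$ disjoint spheres of positive radius in $\mathbb R^d$, $d\ge2$, with nesting allowed.*

*(a) If the spheres are concentric, two prototypes suffice.*

*(b) If $d\ne3$, then $d+2$ prototypes always suffice, and this is optimal for large $N$.*

*(c) If $d=3$, the worst case requires between $\lfloor N/2\rfloor/4$ and $N+1$ prototypes.*

## Conclusion

Outside the exceptional cases, the number of prototypes needed for LO-shot learning is governed by dimension and degree, and we have determined it exactly. The conjectured value $m+1$ is correct for linear discriminants on a flat, but it does not extend to convex classes.

Several questions remain. Our bounds for convex classes do not match in dimensions two and three. The upper bounds apply to a curved manifold only through its affine hull. Finally, we count prototypes without restricting the precision of their labels, and our constructions give no uniform margin. It would be useful to know how the count changes when a margin is prescribed.

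## Appendix

We use three simple facts throughout. Strict inequalities between continuous functions on compact classes survive sufficiently close uniform approximation. Adding classes cannot reduce the number of prototypes required, since their label entries can be deleted. A constant-coefficient differential operator with nonzero constant term is injective on polynomials.

### Proof of Lemma 1

Let $\bar Y_i$ be the mean entry of $Y_i$, and replace $Y_{i,j}$ by $1/N+\eta(Y_{i,j}-\bar Y_i)$. For small $\eta>0$ these are probability vectors. Every difference $S_j-S_l$ is multiplied by $\eta$. ∎

### Proof of Theorem 2

For a unit vector $w$ and bounded $x$,
$$\frac{R}{|x-Rw|}=1+\frac{\langle x,w\rangle}{R}+\frac{3\langle x,w\rangle^2-|x|^2}{2R^2}+O(R^{-3}).\tag{1}$$
The simplex satisfies $\sum_iw_i=0$ and $\sum_i\langle v,w_i\rangle w_i=\frac{m+1}{m}v$ for $v$ in its span. Multiplying (1) by $Y_{i,j}$ and summing gives $RS_j=(m+1)p_j+O(1/R)$. ∎

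### Proof of Corollary 3

Move the origin into the flat. For balls with centers $c_j$ and radii $r_j$, apply Theorem 2 to the affine functions
$$p_j(x)=|x|^2+r_j^2-|x-c_j|^2.\tag{2}$$
On ball $j$ we have $p_j\ge|x|^2>p_l$ for $l\ne j$.

For Gaussians with means $\mu_j$ and covariance $\Sigma$, the Bayes discriminants are affine with gradients $\Sigma^{-1}\mu_j$. These gradients are distinct and lie in an $m$-dimensional subspace. By Theorem 2, the predictions converge to the Bayes prediction off a finite union of hyperplanes. The errors converge by dominated convergence. ∎

### Proof of Theorem 4

For $w\in\mathbb R^d\setminus\{0\}$, let $\varphi_w(y)=1/|y-w|$ on $\mathbb R^m$. We claim that the order-$D$ Taylor polynomials of the $\varphi_w$ at $0$ span all polynomials of degree at most $D$.

If they do not, some nonzero polynomial $L(y_1,\dots,y_m)$ of degree at most $D$ satisfies $L(\partial)|y|^{-1}=0$ on $\mathbb R^d\setminus\{0\}$. By scaling $y$, we may take $L$ homogeneous. Write $L=|y|^{2a}L'$, where $|y|^2=y_1^2+\dots+y_d^2$ does not divide $L'$, and let $n=\deg L'$. Direct differentiation gives
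$$\Delta^a|y|^{-1}=\gamma\,|y|^{-1-2a},\qquad \gamma=\prod_{i=0}^{a-1}(2i+1)(2i+3-d).\tag{3}$$
For $\beta>0$, induction on the degree of a monomial gives
$$L'(\partial)|y|^{-\beta}=|y|^{-\beta-2n}\bigl(cL'(y)+|y|^2H(y)\bigr),$$
where $H$ is a polynomial and $c=(-1)^n\prod_{i=0}^{n-1}(\beta+2i)\ne0$. This function is not identically zero, because $|y|^2\nmid L'$.

Hence $\gamma=0$, so $d$ is odd and $3\le d\le 2a+1\le D+1$. Since $a\ge1$, the polynomial $L$ involves $y_d$, so $m=d$. The triple is then exceptional, contrary to assumption.

Choose $w_1,\dots,w_B$ whose Taylor polynomials form a basis. Choose $a_{\alpha,i}$ so that
$$\psi_\alpha(y):=\sum_ia_{\alpha,i}\varphi_{w_i}(y)=y^\alpha+O(|y|^{D+1}).$$
Then $S_j(x)=\sum_\alpha p_{j,\alpha}R^{|\alpha|}\psi_\alpha(x/R)=p_j(x)+O(1/R)$. ∎

### Proof of Lemma 5

We use three standard results (Bochnak, Coste, and Roy 1998; van den Dries 1998). Sets that are first-order definable over the ordered field $\mathbb R$ are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on $(0,t_0)$ agrees near $0$ with a convergent Puiseux series with finitely many negative powers.

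**Choosing the prototypes.** Separation is a first-order condition, so we can select separating prototypes semialgebraically in $t$. After shrinking $t_0$, their number and $k$ are constant. Substitute $t=\tau^\nu$, with the positive integer $\nu$ chosen so that all positions and labels are convergent Laurent series in $\tau^2$.

Let $\mathbb F$ be the field of convergent real Laurent series in $\tau$ with finitely many negative powers. For $x\in\mathbb R^m$, write
$$Q_i(x)=|x-X_i|^2=|x-\xi_i|^2+h_i,$$
where $\xi_i$ is the projection of $X_i$ to $\mathbb R^m$. Let $K\subset\mathbb F$ be the field generated over $\mathbb Q$ by the $h_i$ and the coordinates of the $\xi_i$. Its transcendence degree is at most $(m+1)M$.

**Choosing the site.** Let $\kappa\subset\mathbb R$ be the field of values $f(0)$, where $f\in K$ has no pole at $0$. A rational polynomial relation among such elements also holds among their values. So $\kappa$ has transcendence degree at most $(m+1)M$.

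Suppose the coordinates of each site were algebraically dependent over $\kappa$. Adjoining all the sites to $\kappa$ would give transcendence degree at most $(m+1)M+(m-1)T<mT$ over $\mathbb Q$, which is impossible. Fix a site $z$ whose coordinates are algebraically independent over $\kappa$.

Every nonzero $G\in K[x]$ now has the form
$$G=\tau^aU(x,\tau),\quad a\text{ even},\quad U\text{ analytic near }(z,0),\quad U(z,0)\ne0.\tag{4}$$
Indeed, divide $G$ by a coefficient of least order in $\tau$. At $\tau=0$ the quotient is a nonzero polynomial over $\kappa$, so it does not vanish at $z$.

Apply (4) to each $Q_i$ and each nonzero $Q_i-Q_l$. For small $\tau>0$, a fixed neighborhood of $z$ in $\mathbb R^m$ contains no prototype, and $I_k(x)$ is independent of $x$ and $\tau$ there. Moreover, each $Q_i^{-1/2}$ is an integer power of $\tau$ times a function analytic near $(z,0)$. Let $V$ be the $\mathbb F$-span of the $Q_i^{-1/2}$. All scores near $z$ belong to $V$.

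For $F\in V$, expand
$$\widetilde F(u,\tau):=F(z+\tau^\nu u,\tau)=\sum_{n\ge n_0}P_n(u)\tau^n.$$
The $P_n$ are polynomials, and for each $u$ the series converges for small $\tau>0$. Let $W$ consist of the coefficients $P_0$ of those $F\in V$ whose expansion has no negative powers. This is a real vector space.

**Part (i).** For $u\in G_j$, $l\neq j$, and small $\tau>0$, we have $\widetilde S_j(u,\tau)>\widetilde S_l(u,\tau)$. Fix $j_0\in J$. The series $\widetilde S_j-\widetilde S_{j_0}$, $j\in J$, are therefore not all zero. Let $\tau^a$ be the least power occurring in any of them, and let $p_j$ be its coefficient in the $j$th series.

Since $\tau^{-a}(S_j-S_{j_0})\in V$, each $p_j$ lies in $W$. They are not all equal, because $p_{j_0}=0$ and some $p_j\ne0$. Dividing the inequalities by $\tau^a$ and letting $\tau\downarrow0$ gives $p_j\ge p_l$ on $G_j$.

**Part (ii).** We have $L_r(\partial)Q_i^{-1/2}=R_{r,i}Q_i^{-1/2}$ with $R_{r,i}\in K(x)$. The $M+1$ vectors $(R_{r,i})_i$ have at most $M$ entries, so they are dependent over $K(x)$. Clearing denominators gives $b_r\in K[x]$, not all zero, such that $\sum_rb_rL_r(\partial)$ annihilates $V$. Thus
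$$\sum_r\tau^{-\nu\deg L_r}\,b_r(z+\tau^\nu u,\tau)\,L_r(\partial_u)\widetilde F=0\qquad(F\in V).$$
By (4), each nonzero multiplier has the form $\tau^{a_r}(\beta_r+O(\tau))$, where $\beta_r\ne0$ is a constant. Keep $\beta_r$ when $a_r$ is minimal, and set all other $\beta_r$ to zero. If $\widetilde F=p+O(\tau)$, the coefficient of that minimal power gives $\sum_r\beta_rL_r(\partial)p=0$.

**Part (iii).** Apply (ii) with $L_r(x)=\langle v,x\rangle^r$ for a nonzero $v\in\mathbb Q^m$. The resulting operator is $\partial_v^e$, with $e\le M$, times an operator with nonzero constant term. So $\partial_v^M$ annihilates $W$. By continuity this holds for every real $v$, which proves (iii).

**Part (iv).** By (3), $\Delta^{(d-1)/2}$ annihilates $V$. It therefore annihilates every coefficient of every $\widetilde F$. ∎

### Proof of Theorem 6

The upper bound follows from Theorem 4 and Lemma 1. We prove both lower bounds together.

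In case (a), let $M=\binom{m+D}{m}-1$ and $T=(m+1)M+1$. Let $\Omega$ be the unit sphere in the space of polynomials of degree at most $D$.

In case (b), let $T=\lfloor N/2\rfloor$, and let $M$ be the largest integer with $(d+1)M<T$. We may assume $M\ge1$. Let $\Omega$ consist of the single polynomial $|u|^{d-1}$.

In each case we construct a dataset that needs more than $M$ prototypes. Write $p^{\rm top}$ for the highest-degree homogeneous part of a nonzero polynomial $p$.

**Step 1: forcing a factor.** *For each nonzero homogeneous $L$ of degree $n\ge1$, there are an open ball $U$ and a polynomial $g$ of degree $n$, taking both signs on $U$, such that $L\mid p^{\rm top}$ whenever $p\ne0$ and $pg\ge0$ on $U$.*

If $m=1$, take $g=(u-1)\cdots(u-n)$ and $U=(0,n+1)$. Then $p$ has $n$ distinct zeros, so $\deg p\ge n$.

If $m\ge2$, choose a nonzero linear form $\ell$ not dividing $L$, and put $g=L+\ell^{n-1}$. When $L(u)\ell(u)\ne0$, the function $\lambda\mapsto g(\lambda u)$ changes sign at $\lambda(u)=-\ell(u)^{n-1}/L(u)$. Fix such a point $u_0$, and let $U$ be a ball centered at $\lambda(u_0)u_0$. Then $p(\lambda(u)u)=0$ for all $u$ near $u_0$. If $p_0,\dots,p_e$ are the homogeneous parts of $p$, with $p_e=p^{\rm top}$, we obtain the polynomial identity
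$$\sum_{i=0}^e p_i\,(-\ell^{n-1})^iL^{e-i}=0.$$
So $L$ divides $p_e\ell^{(n-1)e}$, and hence $p_e$.

**Step 2: excluding every operator.** *There are pairs $(g_a,U_a)$, $a=1,\dots,r$, as in Step 1 and with $\deg g_a\le D$, for which the following system in $\Lambda,p_1,\dots,p_r$ has no solution:*
$$\Lambda\in\Omega;\qquad p_a\ne0,\quad\deg p_a<M,\quad\Lambda(\partial)p_a=0,\quad p_ag_a\ge0\text{ on }U_a\quad\text{for all }a.\tag{5}$$
*In case (b), we can take $r=1$.*

Fischer's inner product $[f,h]=(f(\partial)h)(0)$ is positive definite, and $[h,L(\partial)(Lh)]=[Lh,Lh]$. Thus $h\mapsto L(\partial)(Lh)$ is injective for every $L\ne0$. Injectivity is an open condition in finite dimensions. So, for all homogeneous $L'$ of the same degree as $L$ and sufficiently close to it, $h\mapsto L'(\partial)(Lh)$ is injective on polynomials of degree less than $M$.

In case (a), cover the unit spheres of homogeneous polynomials of degrees $1,\dots,D$ by finitely many such neighborhoods, with centers $L_1,\dots,L_r$. In case (b), take only $L_1=|u|^{d-1}$. Obtain $(g_a,U_a)$ from $L_a$ by Step 1.

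Suppose (5) has a solution. Let $L'$ be the lowest-degree nonzero homogeneous part of $\Lambda$. Its degree is positive, because $\Lambda(\partial)$ annihilates a nonzero polynomial. The terms of highest possible degree in $\Lambda(\partial)p_a=0$ give $L'(\partial)p_a^{\rm top}=0$ for every $a$.

Choose $a$ whose neighborhood contains a nonzero multiple of $L'$. Step 1 gives $p_a^{\rm top}=L_ah$ with $h\ne0$ and $\deg h<M$. This contradicts injectivity.

**Step 3: passing to finite classes.** Translating each pair $(g_a,U_a)$ separately does not affect the solvability of (5). We may therefore assume that the closed balls $\overline U_a$ are disjoint.

Normalize each $p_a$ to have unit norm. The tuples $(\Lambda,p_1,\dots,p_r)$ then range over a compact set, and each inequality $p_a(u)g_a(u)\ge0$ is a closed condition. So (5) remains unsolvable when the $U_a$ are replaced by suitable finite subsets $F_a$. Enlarge these so that both of the sets
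$$G_a^\pm=\{u\in F_a:\pm g_a(u)>0\}$$
are nonempty.

**Step 4: the dataset.** Take $T$ sites as in Lemma 5, and use the $2rT$ classes $z_s+tG_a^\pm$. For small $t$, the balls $z_s+t\overline U_a$ are disjoint. Let $A_{s,a}$ be their affine discriminants from (2). For large $\lambda$, the polynomials
$$\lambda A_{s,a}(x)\pm g_a\bigl((x-z_s)/t\bigr)$$
are discriminants for the classes, so the dataset has degree at most $D$. Extra one-point classes, treated as distant balls of radius zero, bring the number of classes to any $N\ge2rT$.

Suppose at most $M$ prototypes suffice for every small $t$, and apply Lemma 5. In case (a), use part (ii) with the $M+1$ monomials of degree at most $D$. In case (b), use part (iv). Either way, some $\Lambda\in\Omega$ satisfies $\Lambda(\partial)W=0$.

For each $a$, apply part (i) to $(G_a^+,G_a^-)$ and subtract the two polynomials. This gives a nonzero $p_a\in W$ with $p_ag_a\ge0$ on $F_a$. By part (iii), $\deg p_a<M$. This contradicts Step 3. ∎

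### Proof of Theorem 7

For $m=1$, apply Corollary 3 to the balls that have the classes as diameters. One prototype is not enough, since its prediction is constant away from its own location.

**Upper bounds.** Given $\ell(x)=\langle v,x\rangle-b$ with $|v|=1$, place two prototypes at $X^\pm=\lambda^\pm v$, where $\lambda^\pm=b\pm\sqrt{b^2+R^2}$. Then
$$|x-X^\pm|^2=|x|^2+R^2-2\lambda^\pm\ell(x).$$
Do this for $n$ affine functions with the same large $R$, and take $k=n$. At most $n$ squared distances are below $|x|^2+R^2$, and at most $n$ are above it. Consequently, if $\ell(x)>0$, then $X^+$ is among the $k$ nearest prototypes and $X^-$ is not. The reverse holds if $\ell(x)<0$.

For each pair $j<l$, choose $\ell$ positive on $C_j$ and negative on $C_l$. Give $X^+$ the hard label $j$ and $X^-$ the hard label $l$. On $C_j$, class $j$ receives $N-1$ votes, and every other class receives at most $N-2$. All weights are $(1+o(1))/R$, so these $N(N-1)$ prototypes separate the data for large $R$.

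For $m=2$, we use a theorem of Edelsbrunner, Robison, and Shen (1990): any $N\ge3$ disjoint compact convex planar sets can be enclosed, one each, in convex polygons with disjoint interiors and at most $6N-9$ sides in total. Apply it to slight enlargements of the classes.

For each side of polygon $j$, take $\ell$ vanishing on that side and positive inside the polygon. Give $X^+$ the zero label, and give $X^-$ the label with entry $-1$ in position $j$ and zeros elsewhere. On $C_j$ we have $S_j=0$. Every point of $C_j$ lies strictly outside some side of each other polygon, so $S_l<0$ for $l\neq j$.

**Lower bound for $m=2$.** Let $M=P\ge2$ and $n=2M-1$. For $i$ modulo $n$, put
$$\ell_i(u)=u_1\cos(2\pi i/n)+u_2\sin(2\pi i/n)-1.$$
Consider the pinwheel pattern
$$G_*=\{\ell_i<0\text{ for all }i\},\qquad G_i=\{\ell_i>0>\ell_{i+1}\}.$$
These $2M$ convex sets are disjoint, because $\{i:\ell_i(u)>0\}$ is always a cyclic interval. We claim that polynomials of degree less than $M$ cannot weakly separate them.

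Subtract $p_*$ from all the polynomials, so that $p_*=0$. The sets $G_*$ and $G_i$ share a side on the line $\ell_i=0$, so $p_i$ vanishes on that line. Choose $p_j\ne0$ and write $p_j=\ell_j^eq$ with $\ell_j\nmid q$. The signs of $p_j$ across the shared side force $e$ to be odd.

For $r=1,\dots,M-1$, let $y_r$ be the intersection of the lines $\ell_j=0$ and $\ell_{j+r}=0$. These points are distinct, and
$$\ell_{j+r+1}(y_r)=\frac{\cos(\pi(r+2)/n)}{\cos(\pi r/n)}-1<0.$$
Near $y_r$, the line $\ell_{j+r}=0$ therefore lies in $\overline G_{j+r}$, and on it $p_j\le p_{j+r}=0$. Since $\ell_j^e$ changes sign along this line at $y_r$, we get $q(y_r)=0$. The nonzero restriction of $q$ to $\ell_j=0$ thus has $M-1$ zeros. Hence $\deg p_j\ge M$, which proves the claim.

Let $G(t)$ be obtained from a set $G$ of the pattern by requiring $|u|\le t^{-1/2}$ and replacing each defining inequality $f>0$ by $f\ge t$. At each of $3M+1$ sites as in Lemma 5, place the compact convex classes $z_s+tG(t)$. They are disjoint for small $t$ and show the pinwheel at every site. By parts (i) and (iii), some member of this family needs more than $M$ prototypes. So $N<2M(3M+1)\le7M^2$.

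**An obstruction with three classes.** In linear coordinates $(a,b,c)$ on $\mathbb R^3$, let
$$G_1=\{a>0,\ b<0\},\quad G_2=\{b>0,\ c<0\},\quad G_3=\{c>0,\ a<0\}.\tag{6}$$
We claim that no polynomials weakly separate this pattern.

Suppose some do, and normalize $p_2=0$. Write $p_1=a^eq_1$ and $p_3=a^eq_3$, where $f=q_1|_{a=0}$ and $h=q_3|_{a=0}$ are not both zero. On $G_2$ we have $p_1,p_3\le0$ for both signs of $a$. If $e$ were odd, $f$ and $h$ would both vanish on an open quadrant. So $e$ is even, and letting $a\to0$ gives
$$f\ge\max(0,h)\ \text{ if }b<0,\qquad h\ge\max(0,f)\ \text{ if }c>0,\qquad f\le0\ \text{ if }b>0>c.$$
Thus $f=h$ on the quadrant $b<0<c$, and hence everywhere. In particular, $f\ne0$.

Write $f=b^sf_1$ with $b\nmid f_1$. For $c>0$, $f$ is nonnegative on both sides of $b=0$, so $s$ is even. For $c<0$, it is nonnegative on one side and nonpositive on the other, so $s$ is odd. This contradiction proves the claim. It also holds with a fourth, unconstrained coordinate, by restricting to a slice on which the polynomials are not all equal.

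**Showing the obstruction many times.** Let $m\in\{3,4\}$. Suppose we have $T$ points in $\mathbb R^m$ and at most $N$ nonempty subsets $Z_i$ of them such that:

- each point lies in exactly three subsets, and any two subsets share at most one point;
- for all $i\ne j$, there is an affine function $\ell_{ij}=-\ell_{ji}$ that is positive on $Z_i\setminus Z_j$ and zero on $Z_i\cap Z_j$.

We claim that $P\ge T/(m+1)$. The conditions survive small perturbations of the points and gradients, provided we adjust each constant term to keep the zero at the shared point. We may thus assume that the points have algebraically independent coordinates, and that the three gradients associated with each point are linearly independent.

For a fixed large $\rho$, put
$$C_i(t)=\{x:|x|\le\rho,\ \ell_{ij}(x)\ge t^2\text{ for all }j\ne i\}.$$
These sets are compact, convex, and disjoint. At a point $z\in Z_1\cap Z_2\cap Z_3$, say, we have $\ell_{ij}(z)>0$ whenever $i\le3<j$. So the family shows (6) at $z$, with $a,b,c$ the linear parts of $\ell_{13},\ell_{21},\ell_{32}$. In particular, all classes are nonempty for small $t$. Lemma 5(i) now forces $T\le(m+1)P$.

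**Lower bound for $m=3$.** Let $n=\lfloor\sqrt{N/3}\rfloor$. For small $\eta>0$, map the grid $\{1,\dots,n\}^3$ by
$$\Phi(x)=x+\eta\,(x_2^2-x_3^2,\ x_3^2-x_1^2,\ x_1^2-x_2^2).$$
Let the $Z_i$ be the images of its $3n^2$ axis-parallel lines. Two disjoint lines differ in a coordinate that is constant on both, and this coordinate still separates their images.

For lines meeting at $c$ in directions 1 and 2, use
$$\ell(y)=\bigl\langle(-2\eta c_1,\ 2\eta c_2,\ 1),\ y-\Phi(c)\bigr\rangle.$$
It vanishes at $\Phi(c)$. At grid points with $x_3=c_3$,
$$\ell(\Phi(x))=\eta\bigl[(x_1-c_1)^2-(x_2-c_2)^2\bigr]+O(\eta^2),$$
so it has the required signs. Cyclic symmetry handles the other pairs of directions. Hence $P\ge n^3/4$.

**Lower bound for $m\ge4$.** Work in a 4-flat, and let $n=\lfloor N/4\rfloor$. For $x_1,x_2\in\{1,\dots,n\}$, put $x_3=-x_1-x_2$ and take the point
$$(x_1,\ x_2,\ x_1^2-x_2^2,\ x_2^2-x_3^2).$$
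Use the $4n-1$ nonempty subsets $Z_{r,c}=\{x_r=c\}$. Two subsets $Z_{r,c}$ and $Z_{r,c'}$ with $c>c'$ are separated by $x_r-(c+c')/2$. For $r\ne s$, the function $(x_s-c')^2-(x_r-c)^2$ is affine in the four coordinates and has the required signs for the pair $Z_{r,c},Z_{s,c'}$. Hence $P\ge n^2/5$. ∎

### Proof of Theorem 8

Let sphere $j$ have center $c_j$ and radius $r_j$. All constructions below use $k=M$.

**Concentric spheres.** Put the common center at $0$. Take $X_1=0$ and $X_2=Rw$ for a unit vector $w$, with $Y_{1,j}=-r_j^2$ and $Y_{2,j}=2Rr_j$. Then $|x|S_j(x)\to|x|^2-(|x|-r_j)^2$ uniformly on the data, which proves (a).

**Upper bounds.** Let $A_j$ index the spheres that equal or enclose sphere $j$. These sets are distinct. For small $\eta>0$, the function $q_i(x)=(r_i+\eta)^2-|x-c_i|^2$ is positive on sphere $j$ if $i\in A_j$, and negative there otherwise. So the sums $p_j=\sum_{i\in A_j}q_i$ are discriminants. They lie in the span of $|x|^2$ and the affine functions.

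The $d+1$ prototypes of Theorem 2, with $m=d$, approximate every affine function. Add one prototype at $R^4w_0$. By (1),
$$R^2\left(\frac1{d+1}\sum_{i=0}^d\frac{R}{|x-Rw_i|}-\frac{R^4}{|x-R^4w_0|}\right)\longrightarrow\frac{3-d}{2d}\,|x|^2$$
uniformly on the data. So $d+2$ prototypes suffice when $d\ne3$.

For $d=3$, use $q_i(x)=|x-c_i'|^{-1}-(r_i+\eta)^{-1}$ instead, where $c_i'$ is close to $c_i$ and lies on no sphere. The signs on the data are unchanged. Prototypes at the $c_i'$, with one distant prototype to approximate constants, give the bound $N+1$.

**Lower bounds.** Place concentric spheres of radii $t$ and $2t$ at each of $T=\lfloor N/2\rfloor$ sites as in Lemma 5. Suppose at most $M$ prototypes always suffice and $T>(d+1)M$. Part (i) gives a nonzero $p\in W$ with $p\ge0$ on $|u|=1$ and $p\le0$ on $|u|=2$.

Such a polynomial satisfies no equation $\beta\Delta p+\partial_vp=0$ with $(\beta,v)\ne0$. If $\beta\ne0$, the maximum principle gives $p\le0$ on $|u|\le2$. The value $0$ is then attained in the interior, so $p=0$ by the strong maximum principle. If $\beta=0$, then $p$ is constant on lines in direction $v$. Each such line through the unit ball meets both spheres, so again $p=0$.

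For $d=3$, part (iv) gives $\Delta p=0$. This is a contradiction, so $M\ge T/4$.

For general $d$, take $M=d+1$ and $T>(d+1)^2$. Apply part (ii) to $1,u_1,\dots,u_d,|u|^2$. The resulting operator annihilates $p\ne0$, so its constant term is zero, and it has the excluded form. Hence $d+2$ prototypes are necessary. ∎
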